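\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=1in,right=1in]{geometry}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\lest}{\le_{\rm st}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On the macroscopic limit of controlled kinetic epidemic models\\ without conservation of the mean number of contacts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In kinetic epidemic models with uncertain social features, contacts evolve under a nonlinear Fokker-Planck operator with a tail parameter $\delta\in[-1,1]$. Closed macroscopic equations are known for $\delta=\pm1$, where the mean number of contacts is conserved. We determine the fast relaxation limit of the controlled SEIR system for every $\delta\in(-1,1)$. We assume a drift-to-diffusion ratio $\lambda\ge1$ and initial data with positive masses and enough moments (three suffice). Agents compare their contacts with $c$ times the mean, the original model being $c=1$, and the limit is decided by an explicit number $c_*(\delta,\lambda)$. If $c<c_*$ the contacts collapse and, with a vanishing regularization of the collapse, no new infection occurs in the limit. If $c>c_*$ all susceptible agents are infected at once, for every fixed selective control acting on the epidemic time scale. The original model belongs to the first case for $\delta>0$ and to the second for $\delta<0$. At $c=c_*$, which includes the original model for $\delta=0$, we prove convergence to a new closed system, on bounded time intervals after an initial layer and for control weights that are affine in the number of contacts. A generalized collision invariant replaces the missing conservation law.
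\end{abstract}

\tableofcontents

\section{Introduction}

Kinetic epidemic models couple a compartmental dynamics with a fast process that shapes the distribution of social contacts \cite{DPTZ}. Their practical value comes from the limit in which the relaxation time $\tau$ of this process vanishes. The limit gives ordinary differential equations that can be fitted to data and used to compare non-pharmaceutical interventions \cite{DTZ}.

Since the tails of the contact distribution are poorly known, Franceschi, Medaglia and Zanella \cite{FMZ} considered a family of Fokker-Planck operators indexed by an uncertain parameter $\delta\in[-1,1]$. The associated generalized Gamma profiles range from power laws to exponential tails. They asked whether a selective control can contain the epidemic and dampen this uncertainty. Their simulations use continuous distributions of $\delta$, but their macroscopic model is derived only for $\delta=\pm1$, where the operator conserves the mean. The same restriction appears in \cite{ZM}. It is singled out in \cite[Remark 2.2]{LMXZ} as the obstacle to a closure for general uncertainties, and multi-fidelity solvers are developed there to work without one.

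In this paper we determine the limit for all $\delta\in(-1,1)$, under assumption (H) below on the diffusion and on the data. The operator depends on a reference level, which we take to be $c$ times the current mean. The choice in \cite{FMZ} is $c=1$. A generalized Gamma profile is a steady state only if it reproduces the mean that defines it, and this happens for a single value $c_*$. We obtain three results.
\begin{itemize}
\item Without epidemic and control, the mean tends to zero if $c<c_*$ and grows like $s^{2/(1+\delta)}$ in the contact time $s$ if $c>c_*$. If $c=c_*$, every solution converges to a single equilibrium (Theorem \ref{th:contact}). For $c=1$ and $0<|\delta|<1$ there is no steady state.
\item If $c\ne c_*$, the limit of the epidemic is degenerate: either nobody or everybody is infected, whatever the fixed selective control (Theorem \ref{th:off}). The collapsing case is continued by a vanishing regularization. For $c=1$ the limit depends only on the sign of $\delta$, so the control does not dampen the uncertainty (Corollary \ref{cor:var}).
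\item If $c=c_*$, solutions converge after an initial layer to a closed system of eight equations (Theorem \ref{th:macro}). The data need not be close to equilibrium. The controls allowed are those with affine weight, which include the two strategies compared in \cite{FMZ}.
\end{itemize}
Thus the calibration $c=c_*$ is the only one with a nondegenerate limit, and it provides a macroscopic model throughout $-1<\delta<1$.

Generalized collision invariants were introduced by Degond and Motsch \cite{DM}. Degond, Liu and Ringhofer \cite{DLR} used them formally for a nonconservative wealth model, which is the closest precedent for our closure. For alignment models such limits have been justified by Hilbert expansions \cite{JXZ}. Here the main step is instead a bound on the total variation of the mean that is uniform in $\tau$ and uses no spectral gap. We derive it from a Volterra equation and the Paley-Wiener theorem. Cormier \cite{Cor} used these tools for exponentially stable equilibria of McKean-Vlasov equations, whereas we face a continuum of equilibria and a slow forcing. We also use stochastic ordering, in the spirit of \cite{LQYZ}, and couplings with an adapted distance, in the spirit of \cite{CW}.

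Section \ref{s:model} presents the model and its basic properties. Section \ref{s:contact} studies the stability and the large time behaviour of the contact dynamics. Section \ref{s:limit} treats the limit $\tau\to0$, and Section \ref{s:ex} gives explicit examples.

\section{Kinetic epidemic models with non-conserved mean}\label{s:model}

\subsection{The controlled model}

Let $f_J(t)$ be the distribution of the number of contacts $x\in(0,\infty)$ in the compartment $J\in\C=\{S,E,I,R\}$. We write $\ip{f,\varphi}=\int\varphi\,df$ and
\[
\rho_J=\ip{f_J,1},\qquad g_J=f_J/\rho_J,\qquad m_J=\ip{g_J,x},\qquad \theta=\beta\rho_Im_I .
\]
For $\beta,\zeta,\gamma>0$ and $0<\tau\le1$ the system reads
\begin{equation}\label{sys}
\begin{gathered}
\partial_tf_J=\mathcal K_J+\frac1\tau Q_{m_J}f_J-\partial_x(uf_J),\\
\mathcal K_S=-\theta xf_S,\quad \mathcal K_E=\theta xf_S-\zeta f_E,\quad
\mathcal K_I=\zeta f_E-\gamma f_I,\quad \mathcal K_R=\gamma f_I .
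\end{gathered}
\end{equation}
Here $Q_m$ is the adjoint of $L_m=a\,\partial_x^2+b_m\partial_x$, with
\[
a(x)=x^{2-\alpha},\qquad b_m(x)=-\lambda x^{1-\alpha}e\Big(\frac{x}{cm}\Big),\qquad
\alpha=\frac{1+\delta}2,\qquad e(y)=\frac{y^\delta-1}{\delta},
\]
where $c>0$, and $e=\log$ if $\delta=0$. The control is
\[
u(x)=k(x)(x_T-x),\qquad x_T>0,
\]
with a weight $k\ge0$ that is locally Lipschitz on $[0,\infty)$.

For $c=1$ this is the model of \cite{FMZ}, with $\lambda=\mu/\sigma^2$, $k=S^2/\nu$ and the factor $\sigma^2/2$ absorbed in $\tau$. We call the weight \emph{affine} if $k=k_0+k_1x$ with $k_0,k_1\ge0$. This covers the uncontrolled case, the uniform control $S\equiv1$ and the selective control $S=\sqrt x$.

We fix a realization of $\delta$ and assume throughout:
\begin{itemize}
\item[(H)] $\delta\in(-1,1)$ and $\lambda\ge1$. The initial data are nonnegative measures on $(0,\infty)$ with positive masses adding up to one. They have a finite moment of order $r$, and $f_S(0)$ has one of order $r+1$. Here $r>1+\alpha$, and $r<\lambda/|\delta|-\alpha$ if $\delta<0$.
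\end{itemize}
An admissible $r<2$ always exists, because for $\delta<0$ we have $1+2\alpha=2-|\delta|<1/|\delta|$. Hence finite third moments suffice.

The means may collapse, so we also consider the \emph{regularized system}, where $Q_{m_J}$ is replaced by $Q_{m_J\vee\eps}$. The case $\eps=0$ is \eqref{sys}. In the contact time $s=t/\tau$, the formation of contacts alone is described by
\begin{equation}\label{pure}
\partial_sg=Q_mg,\qquad m=\ip{g,x},
\end{equation}
where $g(0)$ is a probability measure with a finite moment of order $r$. A dot denotes $d/ds$. The constants $C,c_0>0$ may change from line to line. They do not depend on $\tau$ unless we write $C_\tau$.

\subsection{Local equilibria and steady states}

For frozen $m$, the probability density solving $(a\pi_m)'=b_m\pi_m$ is
\[
\pi_m(x)\propto x^{\lambda/\delta-2+\alpha}\exp\Big\{-\frac{\lambda}{\delta^2}\Big(\frac x{cm}\Big)^\delta\Big\},
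\]
and $\pi_m\propto x^{-3/2}\exp\{-\frac\lambda2\log^2\frac x{cm}\}$ if $\delta=0$. It is a steady state of \eqref{pure} only if its mean equals $m$.

\begin{proposition}\label{p:cstar}
The mean of $\pi_m$ is $\Theta m$, where $\Theta=c/c_*$,
\[
c_*=\Big(\frac\lambda{\delta^2}\Big)^{1/\delta}\,
\frac{\Gamma\big(\frac\lambda{\delta^2}+\frac12-\frac1{2\delta}\big)}{\Gamma\big(\frac\lambda{\delta^2}+\frac12+\frac1{2\delta}\big)}\quad(\delta\ne0),\qquad c_*=1\quad(\delta=0).
\]
Moreover $c_*>1$ for $0<\delta<1$, and $c_*<1$ for $-1<\delta<0$.
\end{proposition}

\begin{proof}
For $\delta=0$, the variable $\log(x/cm)$ is Gaussian with mean $-1/(2\lambda)$ and variance $1/\lambda$. Otherwise put $A=\lambda/\delta^2$. Then $A(x/cm)^\delta$ has a Gamma law of shape $A+\frac12-\frac1{2\delta}$, which gives the formula.

Changing the sign of $\delta$ inverts $c_*$, so let $\delta>0$. The digamma function is strictly concave. Its average over the interval of length $l$ centred at $A+\frac12$ is therefore strictly decreasing in $l$, and it equals $\log A$ for $l=1$. The choice $l=1/\delta>1$ gives $c_*>1$.
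\end{proof}

We collect some elementary facts. Put $D(x)=1+|e(x)|$ and $q=\alpha/2$. By (H),
\begin{equation}\label{ends}
\lambda|e(0^+)|>1,\qquad \lambda e(\infty)>r,\qquad \ip{\pi_m,D\,(x^{-1}+x^{r+1})}<\infty .
\end{equation}
For the negative moment when $\delta>0$ we used $\delta(2-\alpha)<1$. The drift satisfies
\begin{equation}\label{drift}
b_m(x)=m^{1-\alpha}b_1(x/m)=b_1(x)-\lambda c^{-\delta}e(1/m)\,x^\alpha .
\end{equation}
In particular it increases with $m$, and \eqref{pure} is invariant under the scaling $(x,s)\mapsto(\ell x,\ell^\alpha s)$. Also $b_1$ is bounded above, $|b_1|\le Cx^{1-\alpha}D\le C(1+x)$ and $x^\delta\le CD$.

With $y=x/(cm)$ we compute
\[
L_mx^n=nx^{n-\alpha}\big(n-1-\lambda e(y)\big),\qquad
(L_mx^n)'=nx^{n-\alpha-1}\big[(n-\alpha)\big(n-1-\lambda e(y)\big)-\lambda y^\delta\big].
\]
Hence, locally uniformly in $m>0$, we have $|(L_mx^n)'|\le Cx^{n-\alpha-1}D$ and, by \eqref{ends},
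\begin{align}
L_mx^q&\ge c_0x^{q-\alpha}D,& (L_mx^q)'&\le-c_0x^{q-\alpha-1}D &&\text{near }0,\label{near0}\\
L_mx^n&\le0,& (L_mx^n)'&\le-c_0x^{n-\alpha-1}D&&\text{near }\infty,\quad 1\le n\le r+1.\label{nearinf}
\end{align}

\subsection{The linear contact dynamics}

Given a continuous function $m>0$ and $\tau\in[0,1]$, let $P_{s',s}$ be the transition kernel of
\[
dX=\big(b_{m(s)}(X)+\tau u(X)\big)ds+\sqrt{2a(X)}\,dB .
\]
We keep the same symbol when time is measured by $t=\tau s$. The generator applied to $x-\log x$ is bounded above, so $X$ never reaches $0$ or $\infty$.

We use the standard theory of one-dimensional diffusions with locally Lipschitz coefficients \cite[Ch.~V]{RW}. Solutions driven by the same noise are nondecreasing in the initial point and in the drift. On bounded time intervals they depend continuously, in probability, on $(m,\tau)$. For constant $m$ the semigroup $P^{m,\tau}_s$ converges in total variation, from every initial point, to the invariant law
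\[
\pi_m^\tau\propto\pi_m\exp\Big\{\tau\int_{x_T}^x\frac ua\Big\}.
\]
The exponent is nonpositive and nonincreasing in $\tau$. Invariance and monotonicity give, for $\varphi\ge0$ and all $s$,
\begin{equation}\label{dom}
P_s^{m,\tau}\varphi(x)\le\frac{\ip{\pi^\tau_m,\varphi}}{\pi_m^\tau([x,\infty))}\quad(\varphi\text{ nondecreasing}),\qquad
P_s^{m,\tau}\varphi(x)\le\frac{\ip{\pi^\tau_m,\varphi}}{\pi_m^\tau((0,x])}\quad(\varphi\text{ nonincreasing}).
\end{equation}
The right-hand sides are bounded uniformly in $\tau\in[0,1]$ when $\ip{\pi_m,\varphi}<\infty$.

\begin{lemma}\label{l:mom}
Let $m\le M$ and $T>0$.
\begin{itemize}
\item[(a)] For $1\le n\le r+1$ and all $s'\le s$ we have $P_{s',s}x^n\le x^n+C$.
\item[(b)] For $\tau>0$ we have $\int_{t'}^TP_{t',t}(|u|x^{r-1})\,dt\le C_\tau(1+x^r)$.
\item[(c)] If $k$ is affine and $m\ge1/M$, then $\int_{t'}^TP_{t',t}(k_1x^{r+1}+k_0x^{q-1})\,dt\le C(1+x^r)$.
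\end{itemize}
\end{lemma}

\begin{proof}
For (a) we may replace $m$ by $M$. Take $R\ge2x_T$ so large that \eqref{nearinf} holds on $[R,\infty)$. Then $X^n$ is a supermartingale until $X$ enters $(0,R]$. From that time on, \eqref{dom} bounds its expectation by a constant.

Part (b) is It\^o's formula for $X^r$, since $L_mx^r\le L_Mx^r\le C$.

For the first term in (c) we again replace $m$ by $M$. Until $X$ enters $(0,R]$, the drift of $X^r$ in the time $t$ is at most $-c_0k_1X^{r+1}$, so this period contributes at most $Cx^r$. The remaining period contributes at most $CT$ by \eqref{dom}. For the second term we replace $m$ by $1/M$. By \eqref{near0}, for large $R$ the drift of $X^q$ is at least $c_0k_0X^{q-1}$ until $X$ enters $[1/R,\infty)$. This period contributes at most $C$, and afterwards we use \eqref{dom} and \eqref{ends}.
\end{proof}

\subsection{Existence and comparison of solutions}

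A \emph{solution} of the regularized system is a family of nonnegative measures on $(0,\infty)$, with continuous positive $\rho_J$ and $m_J$, such that
\begin{equation}\label{mild}
f_J(t)=f_J(0)P^J_{0,t}+\int_0^t\mathcal K_J(t')P^J_{t',t}\,dt' .
\end{equation}
Here $P^J$ is the kernel associated with $m_J\vee\eps$. Solutions of \eqref{pure} are defined in the same way. The masses satisfy
\begin{equation}\label{mass}
\rho_S'=-\theta m_S\rho_S,\quad \rho_E'=\theta m_S\rho_S-\zeta\rho_E,\quad
\rho_I'=\zeta\rho_E-\gamma\rho_I,\quad\rho_R'=\gamma\rho_I,
\end{equation}
so $\rho_E,\rho_I,\rho_R\ge c_0$ on $[0,T]$. Dropping the index $J$, each normalized distribution satisfies
\begin{equation}\label{norm}
g(t)=g(t_0)P_{t_0,t}+\int_{t_0}^tF(t')P_{t',t}\,dt',
\end{equation}
with the sources of zero mass
\[
F_S=-\theta(x-m_S)g_S,\quad F_E=\frac{\theta\rho_S}{\rho_E}(xg_S-m_Sg_E),\quad
F_I=\frac{\zeta\rho_E}{\rho_I}(g_E-g_I),\quad F_R=\frac{\gamma\rho_I}{\rho_R}(g_I-g_R).
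\]
Discard the loss terms in \eqref{mild} and apply Lemma \ref{l:mom}(a) successively to $S,E,I,R$. As long as $t\le T$ and all means are at most $M$, we obtain
\begin{equation}\label{apriori}
\rho_J\ge c_0,\qquad \ip{g_S,x^{r+1}}+\ip{g_J,x^r}+\ip{|F_J|,1+x^r}\le C .
\end{equation}
It\^o's formula and Lemma \ref{l:mom}(b) then show that the means are absolutely continuous, with
\begin{equation}\label{mean}
m'=\tau^{-1}\ip{g,b_{m\vee\eps}}+\ip{g,u}+\ip{F,x}.
\end{equation}

\begin{proposition}\label{p:ex}
If $\eps>0$, there is a solution on $[0,T]$. If $\eps=0$, there is a solution either on $[0,T]$, or on some $[0,T^*)$ with bounded means and $\liminf_{t\to T^*}\min_Jm_J=0$. The same holds for \eqref{pure}.
\end{proposition}

\begin{proof}
Let $\eps>0$, and prescribe five nonnegative continuous functions $Z=(\bar m_J,\bar\theta)$ in the coefficients. The resulting linear system is triangular, and the Feynman-Kac and Duhamel formulas give a nonnegative solution. Let $\tilde Z=(m_J,\beta\rho_Im_I)$ be computed from it.

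We have $u\le C$ and $b_m\le Cm^{1-\alpha}$. The exchange terms cancel in $\sum_J\ip{f_J,x}$, and $\ip{F_S,x}\le0$. Together with $\rho_E,\rho_I,\rho_R\ge c_0$, this gives
\[
|\tilde Z(t)|\le C_\tau+C_\tau\int_0^t|Z|\,dt' .
\]
So the convex set $\{|Z(t)|\le C_\tau \exp(C_\tau t)\}$ is invariant. On it \eqref{apriori} holds, and by Lemma \ref{l:mom}(b)
\[
\int_t^{t+h}\ip{g_J,|u|}\,dt'\le h\sup_{(0,R)}|u|+C_\tau R^{1-r}\qquad\text{for all }R .
\]
Hence the image is equicontinuous. The map $Z\mapsto\tilde Z$ is continuous, by continuous dependence of the diffusions and the moment bounds. Schauder's theorem gives a solution.

For $\eps=0$, follow a regularized solution with small $\eps$ until a mean reaches $\eps$, then halve $\eps$ and restart. The means stay bounded by the integral inequality above. The argument for \eqref{pure} is the case $u=0$, $F=0$.
\end{proof}

We do not need uniqueness for \eqref{sys}, since our results hold for every solution. For \eqref{pure} it follows from the next lemma. We write $g\lest\tilde g$ if $g((x,\infty))\le\tilde g((x,\infty))$ for all $x$.

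\begin{lemma}\label{l:comp}
Let $g,\tilde g$ solve \eqref{pure} on a compact interval, with constants $c\le\tilde c$ and $g(0)\lest\tilde g(0)$. Then $m\le\tilde m$. In particular, solutions of \eqref{pure} are unique.
\end{lemma}

\begin{proof}
The generator depends on $c$ and $m$ only through the level $cm$. Let $X$ and $Y$ have the levels $\tilde c\tilde m$ and $cm\vee\tilde c\tilde m$, the same noise, and the same initial value, of law $\tilde g(0)$. Then $Y\ge X$, $\E X=\tilde m$ and $\E Y\ge m$.

Put $V=x+x^q$ and $d(s)=\E[V(Y)-V(X)]$, so that $d\ge\E[Y-X]\ge(m-\tilde m)_+$. By \eqref{near0} and \eqref{nearinf}, $(LV)'\le C$ for levels in a compact set. By \eqref{drift}, the two drifts differ by at most $C(m-\tilde m)_+x^\alpha$. It\^o's formula and Fatou's lemma yield
\[
d(s)\le C\int_0^s\big(1+\E[X^\alpha+X^{\alpha+q-1}]\big)\,d(s')\,ds' .
\]
By \eqref{near0}, $L x^q\ge c_0x^{\alpha+q-1}-C(1+x)$, so It\^o's formula for $X^q$ shows that the coefficient is integrable in time. Gronwall's lemma gives $d=0$.
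\end{proof}

\section{Stability and large time behaviour of contact formation}\label{s:contact}

In Sections \ref{ss:gci} and \ref{ss:stab} we assume that $c=c_*$, so that $\pi_m$ has mean $m$, and that $k$ is affine.

\subsection{A generalized collision invariant}\label{ss:gci}

Define $\psi$, up to a constant, by
\begin{equation}\label{psi}
\psi'(x)=\frac1{a\pi_1(x)}\int_x^\infty(y-1)\pi_1(y)\,dy=\frac1{a\pi_1(x)}\int_0^x(1-y)\pi_1(y)\,dy>0 .
\end{equation}
Then $L_1\psi=1-x$. By scaling, for every probability measure $g$ with mean $m$,
\begin{equation}\label{gci}
\ip{g,L_m[\psi(\cdot/m)]}=m^{-\alpha}\ip{g,1-x/m}=0 .
\end{equation}
This identity will play the role of the conservation of the mean.

\begin{lemma}\label{l:psi}
We have $\psi'+x|\psi''|\le Cx^{\alpha-1}(1+x)$.
\end{lemma}

\begin{proof}
Recall that $(a\pi_1v)'=\pi_1(b_1v+av')$. For large $x$ take $v=x^\alpha/e(x/c)$. Then
\[
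b_1v+av'\le-\big(\lambda-\alpha/e(x/c)\big)x\le-c_0x
\]
by \eqref{ends}. Integration over $(x,\infty)$ gives $\psi'\le Cv$. For small $x$ take $v=x^{\alpha-1}/|e(x/c)|$. Then
\[
b_1v+av'\ge\lambda-(1-\alpha)/|e(x/c)|\ge c_0,
\]
and integration over $(0,x)$ gives $\psi'\le Cv$. Hence $\psi'\le Cx^{\alpha-1}(1+x)/D$. The bound on $\psi''$ follows from $a\psi''=1-x-b_1\psi'$.
\end{proof}

Fix $p\in(1+\alpha,r)$ and put $w=x^{p-1}+x^{q-1}$ and $w_*=x^{-\alpha}w$. For a finite signed measure $\nu$ of zero mass let
\[
\|\nu\|=\int_0^\infty|\nu((x,\infty))|\,w\,dx,\qquad \|\nu\|_*=\int_0^\infty|\nu((x,\infty))|\,w_*\,dx .
\]
Since $w\ge1$, the first norm dominates the Wasserstein distance $W_1$, and $|\ip{\nu,x}|\le\|\nu\|\le C\ip{|\nu|,1+x^p}$. Since $w_*\ge(1+1/x)/2$ and $|b_m'|\le C(1+1/x)$,
\begin{equation}\label{test}
|\ip{\nu,x}|+|\ip{\nu,b_m}|\le C\|\nu\|_*\qquad(1/2\le m\le2).
\end{equation}
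Splitting the integral at $R\ge1$ gives
\begin{equation}\label{interp}
\|\nu\|\le R^\alpha\|\nu\|_*+CR^{p-r}\ip{|\nu|,x^r}.
\end{equation}
For probability measures on $(0,\infty)$ with bounded moments of order $r$, convergence in $\|\cdot\|$ is equivalent to weak convergence.

\begin{lemma}\label{l:decay}
If $\sup|m-1|$ and $\tau$ are small enough, then for all $\nu$ of zero mass and all $s'$,
\[
\sup_{s\ge s'}\|\nu P_{s',s}\|+\int_{s'}^\infty\|\nu P_{s',s}\|_*\,ds\le C\|\nu\| .
\]
\end{lemma}

\begin{proof}
Let $V=x^p/p+x^q/q$. By \eqref{near0} and \eqref{nearinf}, there is $B>0$ such that
\[
(L_mV)'\le-c_0Dw_*+B\qquad(1/2\le m\le2).
\]
Put $W=V+B\psi$. By Lemma \ref{l:psi}, $w\le W'\le Cw$. Moreover $(L_1\psi)'=-1$ and, by \eqref{drift},
\[
\big|((b_m-b_1)\psi')'\big|\le C|m-1|\,x^\delta(1+1/x)\le C|m-1|\,Dw_* .
\]
So $(L_mW)'\le-c_0w_*$ when $m$ is close to $1$.

We next consider the control. By Lemma \ref{l:psi}, $W'$ and $W''$ are asymptotic to $x^{p-1}$ and its derivative at infinity, and to $x^{q-1}$ and its derivative at zero. Thus $((x_T-x)W')'$ is negative near both ends. The function $(x(x_T-x)W')'$ is negative near infinity and is $O(x^{q-1})$ near zero. Hence $(uW')'\le Cw_*$, and for small $\tau$
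\[
(L_mW+\tau uW')'\le-c_0w_* .
\]
For two solutions $X\le Y$ driven by the same noise, the process
\[
W(Y_s)-W(X_s)+c_0\int_{s'}^s\int_{X_\sigma}^{Y_\sigma}w_*\,dx\,d\sigma
\]
is therefore a nonnegative supermartingale.

Write $\nu$ as a multiple of the difference of two probability measures, and couple these by their quantiles. For this coupling, $\E|\int_X^Yw\,dx|$ equals the norm of the difference. At later times the same expression bounds the norm from above, and likewise for $w_*$. The claim follows.
\end{proof}

\subsection{Stability of the family of equilibria}\label{ss:stab}

The next estimate is the core of the paper. Its constants do not depend on the length of the interval in the contact time.

\begin{proposition}\label{p:stab}
For every $M>1$ there are $\eta,\tau_0,C>0$ with the following property. Let $\tau\le\tau_0$, and let $g$ satisfy \eqref{norm} and \eqref{mean} on $[t_0,t_1]$, with $\eps=0$ and $m(t_0)\in[1/M,M]$. Put
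\[
U=g-\pi_m,\qquad \Delta=\int_{t_0}^{t_1}\big(1+\|F\|+\ip{g,|u|}\big)\,dt .
\]
If $\|U(t_0)\|+\Delta\le\eta$, then
\begin{equation}\label{stab}
\int_{t_0}^{t_1}|m'|\,dt+\sup_{[t_0,t_1]}\|U\|+\frac1\tau\int_{t_0}^{t_1}\|U\|_*\,dt\le C\big(\|U(t_0)\|+\Delta\big).
\end{equation}
For solutions of \eqref{pure}, the same holds on any interval with $\tau=1$ and $\Delta$ replaced by $0$.
\end{proposition}

\begin{proof}
By scaling we may assume $m(t_0)=1$. This keeps the parameters of $u$ in a compact set, on which Lemma \ref{l:decay} is uniform. We use the contact time, starting from $s=0$.

It suffices to prove \eqref{stab} under the assumption $|m-1|\le\eta_1$, for a small fixed $\eta_1$. Indeed, the bound on $\int|m'|$ then removes this assumption by continuity, once $C\eta<\eta_1$. We extend $m$ as a constant beyond the interval.

\emph{Step 1: a Volterra equation for $\dot m$.} Let $N_m=\partial_m\pi_m$. It has zero mass and $|N_m|\le CD\pi_m$. Since $Q_m\pi_m=0$, Duhamel's formula gives
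\[
\pi_{m(s)}=\pi_1P_{0,s}+\int_0^s\big(\dot mN_m+\tau\partial_x(u\pi_m)\big)(s')P_{s',s}\,ds' .
\]
To justify it, take $\varphi\in C_c(0,\infty)$ and test the backward equation for the bounded function $P_{s',s}\varphi$ against $\chi\pi_{m(s')}$. Here $\chi$ is a cutoff with $x|\chi'|+x^2|\chi''|\le C$. The terms containing derivatives of $\chi$ are dominated by $C(x+1/x)\pi_m$, so by \eqref{ends} they vanish as $\chi\to1$. Lemma \ref{l:mom}(a) extends the formula to $\varphi$ of linear growth.

Subtracting this formula from \eqref{norm}, we get
\begin{equation}\label{duh}
U(s)=U(0)P_{0,s}+\int_0^s\big(\tau\tilde F-\dot mN_m\big)(s')P_{s',s}\,ds',
\end{equation}
where $\tilde F=F-\partial_x(u\pi_m)$ and $\|\tilde F\|\le\|F\|+C$.

We have $\ip{\pi_m,b_m}=0$ and, because $c=c_*$, also $\ip{U,x}=0$. So \eqref{mean} can be written as
\[
\dot m=\ip{U,b_m+x}+\tau\ip{g,u}+\tau\ip{F,x}.
\]
Adding the term $x$ removes the zero of the symbol below that the continuum of equilibria would produce. Inserting \eqref{duh}, we obtain
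\begin{equation}\label{volt}
\dot m(s)+\int_0^sK(s,s')\dot m(s')\,ds'=h(s),\qquad K(s,s')=\ip{N_{m(s')}P_{s',s},\,b_{m(s)}+x}.
\end{equation}
Lemma \ref{l:decay} and \eqref{test} give $\|h\|_{L^1}\le C(\|U(0)\|+\Delta)$.

\emph{Step 2: the frozen kernel.} For $m\equiv1$ and $\tau=0$ the kernel is $K_0(s-s')$, where
\[
K_0=\dot n+n,\qquad n(s)=\ip{N_1P^{1,0}_s,x},\qquad n(0)=1 .
\]
Both $n$ and $\dot n$ are integrable by Lemma \ref{l:decay}.

For $m>1$ we have $\pi_mP_s^{1,0}\lest\pi_mP_s^{m,0}=\pi_m$. The semigroup preserves the order, so $s\mapsto\ip{\pi_mP^{1,0}_s,x}-1$ is nonincreasing. Dividing by $m-1$ and letting $m\downarrow1$ shows that $n$ is nonincreasing. Therefore $-\dot n$ is a probability density on $(0,\infty)$. The Laplace transforms satisfy
\[
1+\hat K_0(z)=(1+z)\hat n(z),\qquad z\hat n(z)=1-\int_0^\infty \exp(-zs)\,(-\dot n(s))\,ds .
\]
For $\operatorname{Re}z\ge0$ and $z\ne0$, the last integral has modulus less than one. Also $\hat n(0)>0$. Hence $1+\hat K_0$ has no zero in the closed right half-plane.

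The Paley-Wiener theorem \cite[Ch.~2, Theorem 4.1]{GLS} states that an integrable kernel with this property has an integrable resolvent. Thus $v\mapsto v+K_0*v$ is invertible on $L^1(0,s_1)$, uniformly in $s_1$.

\emph{Step 3: perturbation.} We claim that
\begin{equation}\label{pert}
\sup_{s'}\int_{s'}^\infty|K(s,s')-K_0(s-s')|\,ds\longrightarrow0\qquad\text{as }\eta_1,\tau\to0 .
\end{equation}
The kernels are uniformly bounded by Lemma \ref{l:mom}(a). Along any sequence of functions $m$, parameters $\tau$ and times $s'$ with $\eta_1,\tau\to0$, continuous dependence and the moment bounds give $K(s'+\sigma,s')\to K_0(\sigma)$ for each $\sigma$. So it remains to bound the tails.

Put $\nu_\sigma=N_{m(s')}P_{s',s'+\sigma}$. Its absolute moments of order $r$ are bounded. Lemma \ref{l:decay}, \eqref{test} and \eqref{interp} give
\[
\int_{\bar s}^\infty|K(s'+\sigma,s')|\,d\sigma\le C\|\nu_{\bar s}\|\le\frac C{\bar s}\int_0^{\bar s}\|\nu_\sigma\|\,d\sigma\le C\Big(\frac{R^\alpha}{\bar s}+R^{p-r}\Big).
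\]
This is uniformly small for large $R$ and $\bar s$, which proves \eqref{pert}.

By Step 2 and \eqref{pert}, equation \eqref{volt} implies $\|\dot m\|_{L^1}\le C\|h\|_{L^1}$. The other two terms in \eqref{stab} are then bounded by \eqref{duh} and Lemma \ref{l:decay}. If $u=0$ and $F=0$, the parameter $\tau$ does not appear and the terms in $\Delta$ are absent.
\end{proof}

\subsection{Collapse, relaxation and growth}

\begin{theorem}\label{th:contact}
Assume (H), and let $g$ be the maximal solution of \eqref{pure}.
\begin{itemize}
\item[(i)] If $c<c_*$, then $m(s)\to0$ at the end of the interval of existence, finite or infinite.
\item[(ii)] If $c=c_*$, the solution is global and $\|g(s)-\pi_{m^\infty}\|\to0$ for some $m^\infty=m^\infty(g(0))>0$.
\item[(iii)] If $c>c_*$, the solution is global and $c_0(1+s)^{1/\alpha}\le m(s)\le C(1+s)^{1/\alpha}$.
\end{itemize}
\end{theorem}

\begin{proof}
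We start with (ii). By Proposition \ref{p:stab}, a solution that starts close to $\pi_1$ is global and satisfies $\|g(s)-\pi_1\|\le C\|g(0)-\pi_1\|$ for all $s$. By scaling, every $\pi_m$ is stable in this sense.

Let $G$ and $\Pi_\ell$ be the tail functions of $g(0)$ and $\pi_\ell$. After scaling by $\ell$, the law with tail $G\vee\Pi_\ell$ tends to $\pi_1$ in $\|\cdot\|$ as $\ell\to\infty$. The same holds for $G\wedge\Pi_\ell$ as $\ell\to0$. These laws provide two global solutions, one above and one below $g(0)$, whose means stay in a compact subset of $(0,\infty)$. By Lemma \ref{l:comp}, the same is true of $m$, and $g$ is global.

Let $m^\infty=\limsup m$ and choose $s_j\to\infty$ with $m(s_j)\to m^\infty$. For $M>m^\infty$ and large $s_0$ we have
\[
g(s)\lest g(s_0)P^{M,0}_{s-s_0}\longrightarrow\pi_M .
\]
So the tail functions of $g(s_j)$ have upper limit at most $\Pi_{m^\infty}$. They are dominated by $C(1\wedge x^{-r})$, and their integrals $m(s_j)$ converge to $\int\Pi_{m^\infty}$. Hence they converge to $\Pi_{m^\infty}$ in $L^1(dx)$, and then in $L^1(w\,dx)$. The stability of $\pi_{m^\infty}$ gives convergence of the whole trajectory.

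For any $c$, \eqref{drift} gives $|\dot m|\le Cm^{1-\alpha}$, so $m^\alpha$ is Lipschitz. This proves (i) when the interval of existence is finite, and it gives the upper bound in (iii).

Suppose that $c<c_*$ and the solution is global. By Lemma \ref{l:comp} and (ii), $m$ is bounded. Comparison with $P^{M,0}$ as above gives $\limsup m\le\Theta\limsup m$. Since $\Theta<1$, the limit is zero.

Suppose that $c>c_*$. Lemma \ref{l:comp} and (ii) give $m\ge\ell_0>0$, so the solution is global. Consider the semigroup $P^{1,0}$. By \eqref{near0}, for a small $x_0$ the expected time to reach $x_0$ from below is bounded uniformly in the starting point. Since $(P^{1,0}_sx)(x_0)\to\Theta>1$, there are $\bar s,\kappa>0$ with $P^{1,0}_{\bar s}x\ge1+\kappa$ everywhere.

By scaling and comparison, $m\ge\ell$ on $[s_0,\infty)$ implies $m\ge(1+\kappa)\ell$ on $[s_0+\bar s\ell^\alpha,\infty)$. Iterating from $\ell_0$ and summing the geometric series of times gives the lower bound.
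\end{proof}

\section{Observable effects in the fast relaxation limit}\label{s:limit}

\subsection{Degenerate limits away from the critical value}

In this subsection $k$ is any nonnegative locally Lipschitz weight. For $c>c_*$ we need a lower bound on the mean that uses only the total variation of the source, because its moments are not bounded uniformly in $\tau$.

When $\Theta>1$, fix $R$ and $\kappa>0$ such that $\ip{\pi_1,x\wedge R}>1+4\kappa$. Put $\chi=\kappa/R$, and fix $R_0$ with $\pi_1((R_0,\infty))<\chi$. We call a time interval \emph{quiet} for a compartment if the integral of $\ip{|F|,1}$ over it is at most $\chi$. Let $\varphi_\ell=(x/\ell)\wedge R$. On a quiet interval starting at $t_0$, \eqref{norm} gives
\begin{equation}\label{quiet}
m(t)/\ell\ge\ip{g(t),\varphi_\ell}\ge\ip{g(t_0)P_{t_0,t},\varphi_\ell}-\kappa .
\end{equation}

\begin{lemma}\label{l:quiet}
Let $c>c_*$. There is $\ell_0>0$, independent of $\tau$ and $\eps$, with the following property. If $\ell\le\ell_0$ and $g(t_0)((0,R_0\ell))\le\chi$, then $m\ge(1+\kappa)\ell$ on any quiet interval starting at $t_0$.
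\end{lemma}

\begin{proof}
Let $\tilde P_s$ be the semigroup with $m$ frozen at $\ell$ and $u$ replaced by $u\wedge0$. Its invariant law $\tilde\pi$ is obtained from $\pi_\ell$ by a weight that equals one on $(0,x_T]$ and is at most one elsewhere. So $\tilde\pi-\pi_\ell\to0$ in total variation as $\ell\to0$, uniformly in $\tau$. By invariance and monotonicity, for small $\ell$ and all $s$,
\[
\tilde P_s\varphi_\ell(R_0\ell)\ge\ip{\tilde\pi,\varphi_\ell}-R\,\tilde\pi((R_0\ell,\infty))\ge1+3\kappa .
\]
If $t=t_0$, or if $m\ge\ell$ on $[t_0,t]$, comparison and \eqref{quiet} give
\[
m(t)/\ell\ge(1+3\kappa)-R\chi-\kappa=1+\kappa .
\]
The claim follows by continuity.
\end{proof}

\begin{theorem}\label{th:off}
Assume (H), and fix $T>0$ and the control $u$. Consider any solutions on $[0,T]$ of the regularized system, with $\eps\ge0$ and $(\tau,\eps)\to(0,0)$.
\begin{itemize}
\item[(i)] If $c<c_*$, then $m_J\to0$ uniformly on $[t_1,T]$ for all $J\in\C$ and $t_1>0$. Moreover $\rho_S\to\rho_S(0)$ uniformly on $[0,T]$.
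\item[(ii)] If $c>c_*$, then $\rho_S(t)\to0$ for every $t\in(0,T]$. In this case solutions on $[0,T]$ exist also for $\eps=0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $\Theta'\in(\Theta,1)$. By \eqref{dom} and scaling, there is $x_1>0$ such that $P^{M,0}_sx\le\Theta'M$ on $(0,x_1M]$, for all $M$ and $s$. For $x\ge x_1M$, Lemma \ref{l:mom}(a) and scaling give $P^{M,0}_sx\le x+CM\le C'x$, with $C'\ge1$ independent of $M$. Choose $M$ such that
\[
\Theta'M+C'\max_Jm_J(0)<M .
\]
We work up to the first time at which a mean reaches $M$, so that \eqref{apriori} holds.

Let $0<M'\le M$ and $\eps\le M'$, and suppose that $m_J\le M'$ on $[t-\tau\bar s,t]$. By \eqref{norm}, comparison and Lemma \ref{l:mom}(a), for every $y\ge1$,
\[
m_J(t)\le(P^{M',\tau}_{\bar s}x)(y)+Cy^{1-r}+C\tau\bar s .
\]
The right-hand side tends to $\Theta M'$ if we let $\tau\to0$, then $\bar s\to\infty$, then $y\to\infty$. So there is $\bar s(M')$ such that, for small $\tau$,
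\begin{equation}\label{contract}
m_J\le M'\ \text{on }[t-\tau\bar s(M'),t]\quad\Longrightarrow\quad m_J(t)\le\Theta'M' .
\end{equation}
For $t\le\tau\bar s(M)$ we have instead
\[
m_J(t)\le\ip{g_J(0),P^{M,\tau}_{t/\tau}x}+o(1)\le\Theta'M+C'm_J(0)+o(1)<M .
\]
Hence no mean reaches $M$. Iterating \eqref{contract}, for each $j$ we get $m_J\le(\Theta')^jM$ after a time $O(\tau)$, once $\tau$ and $\eps$ are small. Thus $\int_0^T\theta m_S\,dt\to0$, and \eqref{mass} gives the claim on $\rho_S$.

(ii) In the second alternative of Proposition \ref{p:ex} the quantities $\ip{|F_J|,1}$ are bounded. So some interval $[t_0,T^*)$ is quiet for all compartments, and Lemma \ref{l:quiet} bounds the means from below on it. This excludes that alternative and proves existence for $\eps=0$.

We will use the following consequence of comparison and \eqref{dom}. If $m_J\ge\ell$ on $[0,t]$, then
\begin{equation}\label{tight}
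(g_J(0)P^J_{0,t})((0,y))\le\omega_\ell(y),\qquad \omega_\ell(y)\to0\ \text{ as }y\to0,
\end{equation}
where $\omega_\ell$ does not depend on $t$, $\tau$ or $\eps$.

\emph{Infected agents.} Since $\ip{|F_I|,1}\le C$, the interval $[0,t_1]$ is quiet for $I$ whenever $t_1$ is small enough, independently of $\tau$. As $\rho_S$ is nonincreasing, it suffices to prove that $\rho_S(t_1)\to0$ for such $t_1$.

By Lemma \ref{l:quiet}, $m_I\ge\ell>0$ on $[0,t_1]$. Choose $y$ with $\omega_\ell(y)\le\chi$. If $m_I\ge\ell'$ on $[t-\tau\bar s,t]\subset[0,t_1]$, then \eqref{quiet} with $t_0=0$ and \eqref{tight} give
\[
m_I(t)/\ell'\ge P^{\ell',\tau}_{\bar s}\varphi_{\ell'}(y)-2\kappa\ge1+\kappa,
\]
provided $\bar s=\bar s(\ell')$ is large and $\tau$ is small. By iteration, $m_I\to\infty$ uniformly on $[t_1/2,t_1]$.

\emph{Susceptible agents.} Suppose that $\rho_S(t_1)\ge\rho_*>0$ along a sequence. Then
\begin{equation}\label{budget}
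\int_0^{t_1}\theta m_S\,dt\le\log(1/\rho_*),\qquad g_S(t)\le\rho_*^{-1}g_S(0)P^S_{0,t}\quad(t\le t_1).
\end{equation}
Since $\ip{|F_S|,1}\le2\theta m_S$, we can divide $[0,t_1]$ into a bounded number of intervals that are quiet for $S$.

Assume that $m_S\ge\ell_j$ on the first $j$ of them. By \eqref{tight} and \eqref{budget}, the hypothesis of Lemma \ref{l:quiet} holds at the start of the next one, for some $\ell_{j+1}\le\ell_j$ that does not depend on $\tau$ or $\eps$. The first interval is covered directly by the lemma. By induction $m_S\ge c_0$ on $[0,t_1]$. Since $\theta=\beta\rho_Im_I\to\infty$ on $[t_1/2,t_1]$, this contradicts \eqref{budget}.
\end{proof}

In both cases the limits of the other masses follow from the linear equations $(\rho_S+\rho_E)'=-\zeta\rho_E$, $\rho_I'=\zeta\rho_E-\gamma\rho_I$ and $\rho_R'=\gamma\rho_I$. We now return to the uncertain model of \cite{FMZ}.

\begin{cor}\label{cor:var}
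Let $c=1$ and $\lambda\ge1$, and let $\delta=\delta(\mathbf z)$ be random with $0<|\delta|<1$ almost surely. Take deterministic initial data with positive masses and finite third moments, and any fixed control. Consider solutions of the regularized system that are measurable in $\mathbf z$. Then, for every $t\in(0,T]$ and as $(\tau,\eps)\to(0,0)$,
\[
\E_{\mathbf z}[\rho_S(t)]\to\rho_S(0)\operatorname{Prob}(\delta>0),\qquad
\operatorname{Var}_{\mathbf z}(\rho_S(t))\to\rho_S(0)^2\operatorname{Prob}(\delta>0)\operatorname{Prob}(\delta<0).
\]
\end{cor}

\begin{proof}
Combine Proposition \ref{p:cstar} and Theorem \ref{th:off} with dominated convergence.
\end{proof}

The limiting variance is the largest possible for a variable in $[0,\rho_S(0)]$ with that expectation. This does not conflict with the damping estimates of \cite[Section 3.2]{FMZ}, which concern $\delta=\pm1$ and vanishing penalization.

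\subsection{Derivation of the macroscopic model}

Let $c=c_*$ and $k=k_0+k_1x$. We normalize the invariant \eqref{psi} by
\[
\Psi=\frac{\psi-\ip{\pi_1,\psi}}{\ip{\pi_1,x\psi'}},
\]
and we set
\[
\Phi_j(y)=\ip{\pi_1,x^j\Psi(yx)},\qquad A_j=\ip{\pi_1,x^j\Psi'},\qquad
G(m)=k_0(A_0x_T-m)+k_1m(x_T-A_2m).
\]
For $\Phi_0,\Phi_1$ and $A_0,A_1,A_2$ these quantities are finite by Lemma \ref{l:psi} and \eqref{ends}, and $A_1=1$. The macroscopic model consists of \eqref{mass} and
\begin{equation}\label{macro}
\left\{\begin{aligned}
m_S'&=-\theta\,\Phi_1(1)\,m_S^2+G(m_S),\\
m_E'&=\frac{\theta\rho_Sm_S}{\rho_E}\,m_E\,\Phi_1\Big(\frac{m_S}{m_E}\Big)+G(m_E),\\
m_I'&=\frac{\zeta\rho_E}{\rho_I}\,m_I\,\Phi_0\Big(\frac{m_E}{m_I}\Big)+G(m_I),\\
m_R'&=\frac{\gamma\rho_I}{\rho_R}\,m_R\,\Phi_0\Big(\frac{m_I}{m_R}\Big)+G(m_R).
\end{aligned}\right.
\end{equation}

This system has a unique global positive solution for positive data. Indeed, $\Phi_0$ and $\Phi_1$ are increasing, of class $C^1$ and negative near zero, with $\Phi_0(1)=0<\Phi_1(1)$. Also $G\le0$ for large $m$ and $G\ge0$ for small $m$. These signs bound $m_S,m_E,m_I,m_R$ successively from above, and then successively from below, on bounded time intervals.

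\begin{theorem}\label{th:macro}
Assume (H), let $c=c_*$ and let $k$ be affine. Let $(\bar\rho_J,\bar m_J)$ solve \eqref{mass} and \eqref{macro} with
\[
\bar\rho_J(0)=\rho_J(0),\qquad \bar m_J(0)=m^\infty(g_J(0)),
\]
where $m^\infty$ is given by Theorem \ref{th:contact}(ii). Fix $T>0$. For small $\tau$ the system \eqref{sys} has a solution on $[0,T]$. Any such solutions satisfy, for every $t_1\in(0,T)$ and $J\in\C$,
\[
\sup_{[0,T]}|\rho_J-\bar\rho_J|+\sup_{[t_1,T]}\Big(|m_J-\bar m_J|+\|g_J-\pi_{\bar m_J}\|\Big)\longrightarrow0\qquad\text{as }\tau\to0 .
\]
\end{theorem}

\begin{proof}
Let $g^0_J$ solve \eqref{pure} with datum $g_J(0)$. Choose $M$ such that $[2/M,M/2]$ contains the means of the $g_J^0$ at all times, and the $\bar m_J$ on $[0,T]$. Take a solution on $[0,T]$ with $0\le\eps<1/M$. Let $T_\tau$ be the first time at which a mean reaches $1/M$ or $M$, with $T_\tau=T$ if there is none. We will show that $T_\tau=T$ for small $\tau$. For $\eps>0$ this also proves existence for \eqref{sys}, because the regularization is then inactive.

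\emph{Step 1: uniform bounds.} On $[0,T_\tau]$ the bounds \eqref{apriori} hold, so $\|F_J\|\le C$. Lemma \ref{l:mom}(c) and \eqref{mild} give
\begin{equation}\label{timeint}
\int_0^{T_\tau}\ip{g_J,k_1x^{r+1}+k_0x^{q-1}}\,dt\le C .
\end{equation}
By H\"older's inequality, on intervals of length at most $2h$ the quantity $\Delta$ of Proposition \ref{p:stab} is at most some $\omega(h)$, where $\omega(h)\to0$ as $h\to0$, uniformly in $\tau$.

\emph{Step 2: the initial layer.} Fix $\bar s$. By \eqref{mean} and Step 1, the functions $s\mapsto m_J(\tau s)$ are equicontinuous on $[0,\bar s\wedge T_\tau/\tau]$. The source in \eqref{norm} contributes $O(\tau\bar s)$. By continuous dependence and \eqref{apriori}, every limit of $g_J(\tau s)$ solves \eqref{pure}, and so it equals $g^0_J$ by Lemma \ref{l:comp}. In particular $T_\tau>\tau\bar s$ for small $\tau$.

Theorem \ref{th:contact}(ii) and a diagonal argument give times $t_\tau<T_\tau$ with $t_\tau\to0$ and
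\[
\|g_J(t_\tau)-\pi_{\bar m_J(0)}\|\to0 .
\]

\emph{Step 3: local equilibrium and bounded variation.} We drop the index $J$ and put $U=g-\pi_m$. Fix $h$ with $\omega(h)\le\eta/2$. Suppose that $\|U(t_0)\|\to0$ for some times $t_0=t_0(\tau)$, as is the case for $t_0=t_\tau$. Then Proposition \ref{p:stab} applies on $[t_0,(t_0+2h)\wedge T_\tau]$.

If $t_0+2h<T_\tau$, the last term on the left of \eqref{stab} provides a time in $[t_0+h,t_0+2h]$ at which $\|U\|_*\le C\tau/h$. At that time $\|U\|\to0$, by \eqref{interp} and \eqref{apriori}, and we restart from it. After at most $T/h+1$ steps the interval $[t_\tau,T_\tau]$ is covered.

One fixed $h$ bounds the total variation of $m$. Every small $h$ gives $\limsup_{\tau\to0}\sup\|U\|\le C\omega(h)$. Therefore
\begin{equation}\label{bv}
\int_{t_\tau}^{T_\tau}|m'|\,dt\le C,\qquad \sup_{[t_\tau,T_\tau]}\|U\|\to0 .
\end{equation}

\emph{Step 4: the closure.} We apply It\^o's formula to $\Psi(X/m(t))$ in \eqref{norm}. The stochastic integral is a martingale for each starting point, by Lemma \ref{l:mom}(a) and the bound $a\Psi'^2\le C(1+x^{2+\alpha})$. The term of order $1/\tau$ vanishes identically by \eqref{gci}. Hence
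\begin{equation}\label{balance}
\Big[\ip{g,\Psi(\tfrac xm)}\Big]_{t_\tau}^t+\int_{t_\tau}^t\frac{m'}m\,\ip{g,\tfrac xm\Psi'(\tfrac xm)}\,dt'
=\int_{t_\tau}^t\Big(\ip{F,\Psi(\tfrac xm)}+\frac1m\ip{g,u\Psi'(\tfrac xm)}\Big)dt' .
\end{equation}
We have $|\Psi|+x\Psi'\le C(1+x^{1+\alpha})$ and $1+\alpha<r$. By \eqref{apriori} and \eqref{bv}, uniformly on $[t_\tau,T_\tau]$,
\[
\ip{g,\Psi(\tfrac xm)}\to0,\qquad \ip{g,\tfrac xm\Psi'(\tfrac xm)}\to1 .
\]
Thanks to the bound on $\int|m'|$, the left-hand side of \eqref{balance} equals $\log m(t)-\log m(t_\tau)+o(1)$.

In the term containing $F$ we may replace each $g_J$ by $\pi_{m_J}$, with a uniform error $o(1)$. For $F_S$ and $F_E$ this uses the moment of order $r+1>2+\alpha$ of $g_S$.

In the control term, Lemma \ref{l:psi} shows that outside $[1/R,R]$
\[
|u\Psi'(x/m)|\le o_{R\to\infty}(1)\,\big(1+x^r+k_1x^{r+1}+k_0x^{q-1}\big).
\]
So \eqref{apriori}, \eqref{timeint} and \eqref{bv} allow the same replacement after integration in time. It yields $m^{-1}\ip{\pi_1,u(mx)\Psi'(x)}=G(m)/m$.

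Evaluating the sources $F_J$ at the equilibria, and using $\ip{\pi_1,\Psi}=0$, we obtain the right-hand sides of \eqref{macro} divided by $m_J$. Thus $(\rho_J,\log m_J)$ satisfies the integral form of \eqref{mass} and \eqref{macro} on $[t_\tau,T_\tau]$, up to a uniform error $o(1)$.

The vector field is Lipschitz on the compact region under consideration. Gronwall's lemma gives $(\rho_J,m_J)-(\bar\rho_J,\bar m_J)\to0$ uniformly on $[t_\tau,T_\tau]$. By the choice of $M$, it follows that $T_\tau=T$ for small $\tau$. The convergence of $g_J$ follows from \eqref{bv}. On $[0,t_\tau]$ the masses vary by $O(t_\tau)$.
\end{proof}

\begin{remark}
At the endpoints $\delta=\pm1$ one has $c_*=1$ and $\Psi=x-1$. Then $\Phi_0(y)=y-1$, $\Phi_1(y)=\Lambda y-1$, $A_0=1$ and $A_2=\Lambda$, where $\Lambda=\ip{\pi_1,x^2}$. So \eqref{macro} formally reduces to the model of \cite[Section 4.1]{FMZ}. The endpoints themselves are not covered by Theorem \ref{th:macro}.
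\end{remark}

\section{Explicit examples}\label{s:ex}

\subsection{Uniform and selective control}

Let $c=c_*$ and $\mathsf m_n=\ip{\pi_1,x^n}$. An integration by parts in \eqref{psi} gives
\begin{equation}\label{Aj}
A_j=\frac{\alpha}{j+\alpha-1}\,\frac{\mathsf m_{j+\alpha}-\mathsf m_{j+\alpha-1}}{\mathsf m_{1+\alpha}-\mathsf m_\alpha},\qquad j=0,1,2 .
\end{equation}
In the absence of epidemic exchange, the uniform control ($k_1=0<k_0$) drives the macroscopic mean to $A_0x_T$. The selective control ($k_0=0<k_1$) drives it to $x_T/A_2$. The Cauchy-Schwarz inequality for the measure $\Psi'\pi_1$ gives $A_0A_2>A_1^2=1$. Hence, for the same target, the selective control reaches a strictly lower mean for every $\delta\in(-1,1)$. This extends the comparison made in \cite{FMZ} for $\delta=\pm1$.

\subsection{The lognormal case}

For $\delta=0$ we have $c_*=1$, so Theorem \ref{th:macro} applies to the original model. With $\xi=\exp(1/(2\lambda))$ the moments are $\mathsf m_n=\xi^{n(n-1)}$, and \eqref{Aj} gives
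\[
A_0=1,\qquad A_2=\frac{\xi+\xi^2+\xi^3}3>\xi^2=\mathsf m_2 .
\]
Inserting the equilibrium into the equation for the first moment would give $\mathsf m_2$ in place of $A_2$. The usual equilibrium closure is therefore not the limit of the kinetic system, even though equilibria exist. The reason is that the term $\tau^{-1}\ip{g,b_m}$ in \eqref{mean} contributes at order one.

\subsection{Size of the calibration}

For $\delta=1/2$, Proposition \ref{p:cstar} gives $1/c_*=1-1/(64\lambda^2)$. With the value $\lambda=5$ used in \cite{FMZ}, the choice $c=1$ misses the critical value by one part in $1600$. Theorem \ref{th:off} is asymptotic and gives no rate. We expect so small a defect to be hard to see at moderate $\tau$, or with schemes that freeze the mean over steps much longer than $\tau$, but we have not tested this numerically.

\section*{Conclusion}

Under assumption (H), the fast relaxation limit of the kinetic SEIR model is decided by the position of $c$ relative to $c_*(\delta,\lambda)$. Away from this value the contact dynamics overwhelms any fixed control acting on the epidemic time scale. At this value, and for affine control weights, a closed macroscopic model exists although the mean is not conserved. Replacing the reference level $m_J$ by $c_*m_J$ therefore gives a macroscopic model for any distribution of $\delta$ on $(-1,1)$. Rates of convergence and the range $\lambda<1$ remain open.

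\end{document}
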